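# Viscosity Solutions of Distributed MinSup Problems and Minimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan replace the missing solutions of a MinSup problem with quasi-equilibrium constraints by viscosity solutions, which are limits of solutions to regularized problems. We determine what these limits select for a class of problems in function spaces. Each point of a domain carries the same finite dimensional quasi-equilibrium problem, with Lipschitz semialgebraic data and no monotonicity assumption. The leader pays for an incentive field and for its gradient, and allocates mutually exclusive options under a volume constraint.

Such a problem has no solution, and every feasible allocation is a limit of a minimizing sequence. We find the fastest possible rate of convergence of the regularized values and show that it is attained exactly under a finite dimensional calmness condition. Under this condition, every viscosity solution is given by a partition that minimizes a sum of volume costs and interface areas, although the data penalize no derivative of the allocation. For positively homogeneous data satisfying an error bound we compute this functional and the exact asymptotics of the values. An example shows that two regularizations of Lignola and Morgan can have no viscosity solution in common.

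## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary and measure $|\Omega|=1$. Let $\Xi\subset\mathbb R^N$ and $U\subset\mathbb R^m$ be compact convex sets, with $0\in\Xi$. A real function $h_0$ on $\Xi\times U\times U$ and a set-valued map $S_0$ from $\Xi\times U$ to $U$ define, for every incentive $\xi\in\Xi$, a *local* quasi-equilibrium problem, whose solution set is
$$\mathcal Q_0(\xi)=\{u\in U:\ u\in S_0(\xi,u)\ \text{ and }\ h_0(\xi,u,v)\le0\ \ \forall\,v\in S_0(\xi,u)\}.$$

The leader has $k\ge2$ options, such as types of equipment or land uses. Option $i$ costs $\varphi_i(\xi,u)$ where the incentive is $\xi$ and the response is $u$. Let $\Delta$ be the unit simplex of $\mathbb R^k$ and let $M$ be a nonempty compact subset of its relative interior. A decision consists of an incentive field $y$ and an allocation $z$:
$$H=\Big\{x=(y,z)\in W^{1,2}(\Omega;\Xi)\times L^\infty(\Omega;\Delta):\ \int_\Omega z\in M\Big\}.$$
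The topology $\tau$ on $H$ is the product of the weak and weak\* topologies. The responses form the set $K$ of $U$-valued functions in $E=L^q(\Omega;\mathbb R^m)$, and we put
$$S(x,u)=\{v\in K:\ v\in S_0(y,u)\text{ a.e.}\},\qquad h(x,u,v)=\int_\Omega h_0(y,u,v),$$
$$f(x,u)=\int_\Omega |\nabla y|^2+z\cdot\varphi(y,u).$$
Let $\mathcal Q(x)$ be the set of $u\in S(x,u)$ such that $h(x,u,v)\le0$ for all $v\in S(x,u)$. We study the problem
$$(MS)\qquad\text{minimize}\quad F(x)=\sup_{u\in\mathcal Q(x)}f(x,u)\quad\text{over }H.$$
Its infimum is denoted by $\omega$, and the $\tau$-limits of its minimizing sequences are called *relaxed solutions*.

Lignola and Morgan [13] regularize MinSup problems by replacing $\mathcal Q$ with one of the maps
$$\mathfrak S^\varepsilon(x)=\{u\in K:\ \operatorname{dist}(u,S(x,u))<\varepsilon,\ \ h(x,u,v)<\varepsilon\ \ \forall\,v\in S(x,u)\},$$
$$\mathcal S^\varepsilon(x)=\{u\in K:\ \operatorname{dist}(u,S(x,u))<\varepsilon,\ \ h(x,u,v)<\varepsilon\|u-v\|\ \ \forall\,v\in S(x,u)\setminus\{u\}\}.$$
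We treat two cases together.

- **Case I.** $\mathfrak D^\varepsilon=\mathfrak S^\varepsilon$, $q=1$ and $p=1$. If $S_0\equiv U$, the map $\mathfrak S^\varepsilon$ does not depend on $q$, so any $q$ is allowed.
- **Case II.** $\mathfrak D^\varepsilon=\mathcal S^\varepsilon$, $q>1$ is rational, $p=q/(q-1)$, and the local problem is a variational inequality: $S_0\equiv U$ and $h_0(\xi,u,v)=B(\xi,u)\cdot(u-v)$.

In both cases we write
$$F_\varepsilon(x)=\sup_{u\in\mathfrak D^\varepsilon(x)}f(x,u),\qquad \sigma_\varepsilon=\inf_H F_\varepsilon,\qquad\kappa=\frac p{p+1}.$$
Following [13, Definition 4.2 and Remark 4.1], a *$\mathfrak D$-viscosity solution* is a $\tau$-limit of minimizers of $F_{\varepsilon_n}$, where $\varepsilon_n\to0$ and $\sigma_{\varepsilon_n}\to\omega$.

The name comes from Attouch [3]. In his theory the limits obey a *selection principle*: they minimize a second criterion among the solutions of the original problem. That criterion is added to the objective by hand. Here nothing is added to $f$, so it is not clear whether a second criterion exists.

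We assume that the data are Lipschitz and semialgebraic, that incentives are costly, and that the options are equally good but mutually exclusive. These are assumptions $A_1$–$A_3$ of Section 2. We then prove the following.

1. Problem $(MS)$ has no solution, and *every* point $(0,z)\in H$ is a relaxed solution. Viscosity solutions exist (Proposition 3.2).
2. The error $\sigma_\varepsilon-\omega$ is at least of order $\varepsilon^\kappa$. It has this order if and only if the local problem is calm (Theorem 3.1).
3. In the calm case, every viscosity solution uses a single option at almost every point and comes from a partition $(P_\alpha)$ of $\Omega$ that minimizes
$$\sum_\alpha b_\alpha|P_\alpha|+\sum_{\alpha<\beta}\theta_{\alpha\beta}\,\mathcal H^{d-1}(\Omega\cap\partial^*P_\alpha\cap\partial^*P_\beta)$$
under the volume constraint. The prices $b_\alpha$ and the surface tensions $\theta_{\alpha\beta}>0$ are limits, along a subsequence, of quantities attached to the local problem (Theorem 4.1).
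4. For homogeneous data (conditions $B_1$–$B_3$ of Section 4), the functional is explicit and independent of the subsequence. If $v$ is its minimum, then $\sigma_\varepsilon-\omega\sim(p+1)(v\varepsilon/p)^\kappa$ (Theorem 4.2).

The theory of [13], [14], surveyed in [11], gives existence of viscosity solutions and convergence of the values. The results of [13] require monotonicity and a weak-to-norm lower semicontinuous map $S$, and both may fail here. The recent schemes of [10] and [19] converge to exact solutions when $F$ is lower semicontinuous, which it is not in our setting. Bounds on the regularized values for finite contract problems are given in [5]. We know of no earlier selection principle for viscosity solutions of MinSup problems in infinite dimension.

The closest phenomenon known to us occurs in adversarial classification. Bungert and Stinson [9] show, under a source condition, that a vanishing attack selects a Bayes classifier of least weighted perimeter. Their adversary moves points of $\Omega$, so a nonlocal perimeter is present from the outset. Here the followers' tolerance makes no reference to the geometry of $\Omega$.

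The proof has two parts. First, Lyapunov's convexity theorem, used as in Aumann and Perles [4], turns $F_\varepsilon$ into an integral functional. Its integrand resembles Molodtsov's penalization, studied in [15]. Second, we pass to a sharp interface limit, following Modica and Mortola [18], Modica [17] and Baldo [6]. In those works, and in extensions such as [1] and [12], the potential is fixed. Ours depends on a Lagrange multiplier, and its wells move and collapse to a point. We control them through a uniform bound on the length of paths in semialgebraic sets.

## 2 Preliminaries and auxiliary results

Let $\mathcal E=\{e_1,\dots,e_k\}$ be the set of vertices of $\Delta$. An allocation is *pure* if it takes its values in $\mathcal E$. The letters $c,C$ denote positive constants that may change from line to line, and that do not depend on $\varepsilon$, on $n$ or on the multipliers. We use the standard properties of semialgebraic sets [7]. In particular, a semialgebraic set-valued map with nonempty values has a semialgebraic, hence Borel, selection.

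The local pessimistic cost is
$$w_\infty(\xi,\zeta)=\max_{u\in\mathcal Q_0(\xi)}\zeta\cdot\varphi(\xi,u),\qquad(\xi,\zeta)\in\Xi\times\Delta .$$
The following assumptions are in force from now on.

$A_1)$ The sets $\Xi$, $U$ and the maps $S_0$, $h_0$, $\varphi$ (and $B$ in Case II) are semialgebraic. These maps are Lipschitz continuous. For $S_0$, which has nonempty compact values, this refers to the Hausdorff distance.

$A_2)$ $h_0(\xi,u,u)=0$ and $\mathcal Q_0(\xi)\ne\emptyset$ for all $\xi$ and $u$.

$A_3)$ $\inf_{\xi\in\Xi} w_\infty(\xi,e_i)=0$ for every $i$, and $w_\infty(\xi,\zeta)\ge c\,(|\xi|+\operatorname{dist}(\zeta,\mathcal E))$.

**Remark 2.1** The inequality in $A_3$ holds if $\varphi_i(\xi,u)\ge c|\xi|+l_i(u)$, where the $l_i$ are continuous, nonnegative and have pairwise disjoint zero sets. Indeed, by compactness there is $c_0>0$ such that, at each $u$, at most one $l_i(u)$ is smaller than $c_0$. Hence $\zeta\cdot l(u)\ge c_0(1-\max_i\zeta_i)$.

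A *partition* is a finite family $P=(P_\alpha)$ of sets of finite perimeter that partition $\Omega$ up to null sets [2]. Its interfaces are the sets $\Sigma_{\alpha\beta}(P)=\Omega\cap\partial^*P_\alpha\cap\partial^*P_\beta$, where $\partial^*$ is the reduced boundary. We call $P$ *polyhedral* if it is obtained by labelling the simplices of a finite triangulation of a neighbourhood of $\overline\Omega$, in such a way that the faces between different labels meet $\partial\Omega$ in an $\mathcal H^{d-1}$-null set.

We need two known results.

**Proposition 2.1** [20, Chapter 4] *For every semialgebraic family of subsets of $\mathbb R^N$ there is a constant $C$ with the following property. Each member has at most $C$ connected components and, if it lies in a ball of radius $R$, any two points of a component are joined within that component by a curve of length at most $CR$.*

**Proposition 2.2** [8], [6, Lemma 3.1] *For every partition $P$ there are polyhedral partitions $P^j$ such that $1_{P^j_\alpha}\to1_{P_\alpha}$ in $L^1(\Omega)$ and, for all nonnegative weights $\theta_{\alpha\beta}$,*
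$$\sum_{\alpha<\beta}\theta_{\alpha\beta}\mathcal H^{d-1}(\Sigma_{\alpha\beta}(P^j))\to\sum_{\alpha<\beta}\theta_{\alpha\beta}\mathcal H^{d-1}(\Sigma_{\alpha\beta}(P)).$$

The rest of this section proves a sharp interface limit for the following potentials.

**Definition 2.1** *Let $t_n>0$ tend to zero. Let $w_n:\Xi\times\Delta\to\mathbb R$ be members of one semialgebraic family of functions, convex in the second variable. The sequence $(w_n,t_n)_n$ is admissible if*
$$w_n(\xi,\zeta)\ge c\,(|\xi|+\operatorname{dist}(\zeta,\mathcal E)),\tag{1}$$
$$|w_n(\xi,\zeta)-w_n(\xi',\zeta')|\le C\,\big(|\xi-\xi'|/t_n+|\zeta-\zeta'|\big),\tag{2}$$
$$\min_{\xi\in\Xi}w_n(\xi,e_i)\le Ct_n\qquad(i=1,\dots,k).\tag{3}$$

Given such a sequence, put $W_n(\xi)=\min_\zeta w_n(\xi,\zeta)$ and
$$D_n(\xi,\xi')=\inf\int 2\sqrt{W_n(\gamma)}\,|\gamma'|,$$
where $\gamma$ runs over the Lipschitz curves in $\Xi$ from $\xi$ to $\xi'$. We call this integral the *cost* of $\gamma$. We now attach finitely many phases to the sequence, with $c$ the constant in (1).

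*Types.* Suppose that $W_n(\xi)\le c/4$. By (1), the convex set $\{\zeta:w_n(\xi,\zeta)\le c/4\}$ lies within distance $1/4$ of a single vertex $e_i$. We call $i$ the *type* of $\xi$. The points of each type form a compact set, and these sets are disjoint. So the type is constant on connected subsets of $\{W_n\le c/4\}$.

*Components.* The compact set $Z_n=\{W_n\le t_n^{3/4}\}$ lies in a ball of radius $Ct_n^{3/4}$ by (1). By Proposition 2.1 it has a bounded number of components $Z_n^\alpha$, and
$$\text{any two points of }Z^\alpha_n\text{ are joined by a curve of length}\le Ct_n^{3/4}\text{ and cost}\le Ct_n^{9/8}.\tag{4}$$
Let $\xi_n^\alpha$ minimize $W_n$ on $Z_n^\alpha$. We pass to a subsequence along which the number of components and their types $i(\alpha)$ are constant, and the limits
$$b_\alpha=\lim_n\frac{W_n(\xi_n^\alpha)}{t_n},\qquad\theta_{\alpha\beta}=\lim_n\frac{D_n(\xi_n^\alpha,\xi_n^\beta)}{t_n}\tag{5}$$
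exist in $[0,+\infty]$. We discard the indices with $b_\alpha=+\infty$. By (3), every type still occurs.

*Tensions.* For the remaining indices, (1) gives $|\xi_n^\alpha|\le Ct_n$. By (2), $W_n\le C$ on the segments joining these points, so $\theta$ is a finite pseudometric.

If $i(\alpha)\ne i(\beta)$, every curve from $\xi_n^\alpha$ to $\xi_n^\beta$ leaves $\{W_n\le c/4\}$. By (2) it then contains an arc of length at least $t_n/C$ on which $W_n\ge c/8$. Therefore $\theta_{\alpha\beta}>0$.

Finally, in each class of the equivalence relation $\theta_{\alpha\beta}=0$ we keep one index with least $b_\alpha$, which *represents* the class. Let $\mathcal A$ be the set of the indices kept. Then $\theta$ is a metric on $\mathcal A$, and every type occurs in $\mathcal A$.

**Definition 2.2** *The data $(\mathcal A,i,b,\theta)$ are a phase diagram of $(w_n,t_n)_n$. For a partition $P$ indexed by $\mathcal A$ we set*
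$$z_P=\sum_\alpha e_{i(\alpha)}1_{P_\alpha},\qquad V(P)=\sum_\alpha b_\alpha|P_\alpha|+\sum_{\alpha<\beta}\theta_{\alpha\beta}\,\mathcal H^{d-1}(\Sigma_{\alpha\beta}(P)).\tag{6}$$
*The partition is feasible if $\int_\Omega z_P\in M$.*

Until the end of the section we work along the chosen subsequence, and we write $t$ for $t_n$ in the proofs. A nearly optimal curve for $D_n$ might be too long to be traversed in a thin layer. The next lemma shows that this can be avoided.

**Lemma 2.1** *Let $\alpha\neq\beta$ belong to $\mathcal A$ and let $L_n=t_n^{1/9}$. For large $n$ there are Lipschitz curves $\gamma_n:[-L_n,L_n]\to\Xi$ from $\xi_n^\alpha$ to $\xi_n^\beta$ such that $|\gamma_n|\le Ct_n^{5/8}$ and*
$$\int_{-L_n}^{L_n}|\gamma_n'|^2+W_n(\gamma_n)\le(\theta_{\alpha\beta}+o(1))\,t_n .$$

**Proof**
Take a curve from $\xi_n^\alpha$ to $\xi_n^\beta$ of cost at most $D_n(\xi_n^\alpha,\xi_n^\beta)+t^2$. Replace its initial part, up to its last visit to $Z_n^\alpha$, by a curve as in (4). Then follow the original curve until it first meets another component of $Z_n$, and replace in the same way the part up to its last visit to that component. Continue until the end point is reached.

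No component is used twice. Hence the inserted arcs have total length $O(t^{3/4})$ and total cost $O(t^{9/8})$. On the retained arcs $W_n\ge t^{3/4}$ and the cost is $O(t)$, so their total length is $O(t^{5/8})$. The new curve thus has length $O(t^{5/8})$ and cost at most $(\theta_{\alpha\beta}+o(1))t$. Since $|\xi_n^\alpha|\le Ct$, it stays within $Ct^{5/8}$ of the origin.

Traverse it with speed $\sqrt{W_n+t}$. This takes time $O(t^{1/8})$, and
$$\int|\gamma_n'|^2+W_n(\gamma_n)\le\int2\sqrt{W_n(\gamma_n)+t}\;|\gamma_n'|\le(\theta_{\alpha\beta}+o(1))t+O(t^{9/8}).$$
Extending $\gamma_n$ by constants to $[-L_n,L_n]$ adds $O(tL_n)$. $\square$

**Proposition 2.3** *Let $J_n(y,z)=\int_\Omega|\nabla y|^2+w_n(y,z)$.*

*i) If $(y_n,z_n)\in H$ and $J_n(y_n,z_n)\le Ct_n$, then $y_n\to0$ in $W^{1,2}$. Moreover, there is a feasible partition $P$ such that $z_n\to z_P$ in $L^1$ along a subsequence and*
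$$V(P)\le\liminf_n J_n(y_n,z_n)/t_n .$$

*ii) For every feasible partition $P$ there are $(y_n,z_n)\in H$ such that $\|y_n\|_\infty\le Ct_n^{5/8}$, $z_n\to z_P$ in $L^1$ and*
$$\limsup_nJ_n(y_n,z_n)/t_n\le V(P).$$

*iii) $V$ has a minimum over the feasible partitions, and $\inf_HJ_n/t_n$ converges to it.*

**Proof**
*i)* The convergence of $y_n$ follows from (1) and the boundedness of $\Xi$. Pass to a subsequence that realizes the lower limit. For $\alpha\in\mathcal A$ put
$$G_n=\frac{|\nabla y_n|^2+w_n(y_n,z_n)}{t},\qquad\psi_n^\alpha=\min\Big\{\frac{D_n(y_n,\xi_n^\alpha)}{t},\ \max\theta\Big\}.$$
Since $\Xi$ is convex and $W_n$ is continuous, the local Lipschitz constant of $D_n(\cdot,\xi_n^\alpha)$ at $\xi$ is at most $2\sqrt{W_n(\xi)}$. Hence
$$|\nabla\psi_n^\alpha|\le2\sqrt{W_n(y_n)}\,|\nabla y_n|/t\le G_n .$$
Along a further subsequence, $\psi_n^\alpha\to\psi^\alpha\in BV(\Omega)$ in $L^1$, and the measures $G_n\,ds$ converge weakly\* in $\Omega$ to a measure $\mu$. We have $\mu\ge|D\psi^\alpha|$ for every $\alpha$.

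Let $P_{\beta,n}$ be the set where $w_n(y_n,z_n)\le t^{3/4}$ and $y_n$ lies in a component represented by $\beta$. By Chebyshev's inequality, the set $\{w_n(y_n,z_n)>t^{3/4}\}$ has measure $O(t^{1/4})$. Likewise, if $b_{\beta'}=+\infty$, the set $\{y_n\in Z_n^{\beta'}\}$ has measure at most $Ct/W_n(\xi_n^{\beta'})\to0$. So the sets $P_{\beta,n}$ cover $\Omega$ up to measure $o(1)$. By (1), (4) and (5), uniformly on $P_{\beta,n}$,
$$\psi_n^\alpha=\theta_{\alpha\beta}+o(1),\qquad z_n=e_{i(\beta)}+o(1),\qquad G_n\ge b_\beta-o(1).$$

The vectors $(\theta_{\alpha\beta})_{\alpha}$ are distinct for distinct $\beta$. It follows that $1_{P_{\beta,n}}\to1_{P_\beta}$ in $L^1$, where $P_\beta=\{\psi^\alpha=\theta_{\alpha\beta}\ \forall\alpha\}$. These are the level sets of a $BV$ map with finite range, so they form a partition $P$. Also $z_n\to z_P$ in $L^1$, and $P$ is feasible because $M$ is closed.

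We have $\mu\ge\sum_\beta b_\beta1_{P_\beta}\,ds$. On $\Sigma_{\alpha\beta}(P)$ we also have $\mu\ge|D\psi^\alpha|=\theta_{\alpha\beta}\mathcal H^{d-1}$. The interfaces are pairwise disjoint and Lebesgue null. Therefore $V(P)\le\mu(\Omega)\le\lim_n\int_\Omega G_n$.

*ii)* We first ignore the volume constraint, and restore it in Step 3.

*Step 1: construction for polyhedral $P$.* Let $X$ be the union of the $(d-2)$-dimensional faces of the triangulation. Let $\Gamma$ be a $(d-1)$-dimensional face between labels $\alpha\ne\beta$, with unit normal $\nu$ pointing towards $\beta$. For $s'\in\Gamma$ put
$$\varrho(s')=\operatorname{dist}(s',\partial\Gamma),\qquad\ell(s')=\min\{L_n,a\varrho(s')\},$$
where $\partial\Gamma$ is the relative boundary. Fix $a\in\,]0,1]$, independent of $n$, so small that the lenses $\{s'+r\nu:|r|<\ell(s')\}$ lie in the two simplices adjacent to their face and have closures that are disjoint outside $X$.

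On the lens of $\Gamma$ define
$$\hat y_n(s'+r\nu)=\gamma_n\big(L_nr/\ell(s')\big),$$
with $\gamma_n$ from Lemma 2.1. On the rest of each simplex labelled $\alpha$ put $\hat y_n=\xi_n^\alpha$. The map $\hat y_n$ is locally Lipschitz outside $X$. Set
$$y_n=\chi_n\hat y_n,\qquad\chi_n=\min\{1,(t^{-2}\operatorname{dist}(\cdot,X)-1)^+\}.$$
Then $y_n\in W^{1,2}(\Omega;\Xi)$, because $\Xi$ is convex and contains $0$. Also $|y_n|\le Ct^{5/8}$, with $C$ independent of $P$.

Choose $z_n$ measurable with $w_n(y_n,z_n)=W_n(y_n)$. Outside the lenses and the set $\{\chi_n<1\}$, (1) gives $|z_n-z_P|\le Ct$. Hence $z_n\to z_P$ in $L^1$.

*Step 2: the energy.* The region outside the lenses and $\{\chi_n<1\}$ contributes at most $t\sum_\alpha b_\alpha|P_\alpha|+o(t)$.

The set $\{\chi_n<1\}$ has measure $O(t^4)$. Since $W_n\le C/t$ on $\Xi$ by (2) and (3), the integral of $W_n(y_n)$ over this set is $O(t^3)$. Moreover $\int|\hat y_n|^2|\nabla\chi_n|^2=O(t^{5/4})$.

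In the lens of $\Gamma$ we integrate $|\nabla\hat y_n|^2+W_n(\hat y_n)$ along the normal segments, which are of two kinds.

- If $a\varrho(s')>L_n$, the integral is at most $(\theta_{\alpha\beta}+o(1))t$. The points $s'$ whose segment meets $\Omega$ have measure at most $\mathcal H^{d-1}(\Gamma\cap\Omega)+o(1)$.
- Otherwise the integral is at most $CtL_n/\varrho(s')$, because $|\nabla\hat y_n|^2\le2(L_n/\ell)^2|\gamma_n'|^2$. Only segments with $\varrho(s')\ge t^2/2$ meet $\{\chi_n>0\}$. Their total contribution is $O(tL_n|\log t|)=o(t)$.

Finally, the cross term in $|\chi_n\nabla\hat y_n+\hat y_n\otimes\nabla\chi_n|^2$ has integral $O(t^{1/2}t^{5/8})=o(t)$ by the Cauchy–Schwarz inequality. Adding up gives $\limsup_nJ_n(y_n,z_n)/t\le V(P)$. Proposition 2.2 and a diagonal argument extend the construction to every partition.

*Step 3: the volumes.* We use volume-fixing variations in the manner of Almgren [16]. Consider the linear map
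$$Y\mapsto\int_\Omega z_P\operatorname{div}Y$$
from $C_c^\infty(\Omega;\mathbb R^d)$ to $\{\zeta\in\mathbb R^k:\sum\zeta_i=0\}$. It is onto. Otherwise $\pi\cdot z_P$ would be constant on the connected set $\Omega$ for some $\pi\in\mathbb R^k$ whose entries are not all equal. This is impossible, because $z_P$ takes each value $e_i$ on a set of positive measure.

Choose $Y_1,\dots,Y_{k-1}$ whose images form a basis. For small $\eta\in\mathbb R^{k-1}$, the map $\Phi_\eta=\mathrm{id}+\sum\eta_jY_j$ is a diffeomorphism of $\Omega$. The polynomial maps
$$\eta\mapsto\int_\Omega z_n\circ\Phi_\eta^{-1}=\int_\Omega z_n\det\nabla\Phi_\eta$$
take values in the hyperplane $\{\sum\zeta_i=1\}$. They converge locally in $C^1$ to the analogous map for $z_P$, whose differential at $0$ is invertible. So there are $\eta_n\to0$ with $\int z_n\circ\Phi_{\eta_n}^{-1}=\int z_P$ for large $n$.

Composing $(y_n,z_n)$ with $\Phi_{\eta_n}^{-1}$ multiplies $J_n$ by at most $1+o(1)$, since both terms of the integrand are nonnegative. It preserves the bound on $y_n$ and the $L^1$ limit of $z_n$.

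*iii)* Cutting $\Omega$ by parallel hyperplanes gives a feasible partition. By *ii)*, the upper limit of $\inf_HJ_n/t_n$ is at most the infimum of $V$ over the feasible partitions. Now apply *i)* to points that minimize $J_n$ up to $o(t_n)$. $\square$

## 3 Convergence rate of the approximate values

We describe $\mathfrak D^\varepsilon$ by a bounded semialgebraic *residual* $r=(r_j)$, which vanishes on the graph of $\mathcal Q_0$.

In Case I the residual has two components, both Lipschitz by $A_1$:
$$r_1(\xi,u)=\rho(\xi,u):=\max_{v\in S_0(\xi,u)}h_0(\xi,u,v),\qquad r_2(\xi,u)=\operatorname{dist}(u,S_0(\xi,u)).$$
In Case II it has the single component $r_1=\rho^p$, where
$$\rho(\xi,u):=\min\{a\ge0:\ B(\xi,u)\cdot(u-v)\le a|u-v|\ \ \forall\,v\in U\}.$$
This function $\rho$ is lower semicontinuous, and Lipschitz in $\xi$ uniformly in $u$.

In both cases there is a vector $\lambda^0\ge0$ such that $\lambda^0\cdot r$ is nonnegative and vanishes exactly on the graph of $\mathcal Q_0$. In Case II take $\lambda^0=1$. In Case I, $A_2$ gives $r_1\ge-\Lambda r_2$, where $\Lambda$ is a Lipschitz constant of $h_0$, so we can take $\lambda^0=(1,\Lambda+1)$.

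For a multiplier $\lambda\ge0$ put $|\lambda|=\sum_j\lambda_j$ and
$$w_\lambda(\xi,\zeta)=\max_{u\in U}\{\zeta\cdot\varphi(\xi,u)-\lambda\cdot r(\xi,u)\},\qquad J_\lambda(y,z)=\int_\Omega|\nabla y|^2+w_\lambda(y,z).$$

**Proposition 3.1** *The functions $w_\lambda$ form a semialgebraic family, are convex in $\zeta$, and satisfy $w_\lambda\ge w_\infty$ and*
$$|w_\lambda(\xi,\zeta)-w_\lambda(\xi',\zeta')|\le C(1+|\lambda|^{1/p})|\xi-\xi'|+C|\zeta-\zeta'|.\tag{7}$$
*Moreover, for every $x\in H$ and $\varepsilon>0$,*
$$F_\varepsilon(x)=\min_{\lambda\ge0}\ \{|\lambda|\,\varepsilon^p+J_\lambda(x)\}.\tag{8}$$

**Proof**
The first three properties are immediate, and so is (7) in Case I. In Case II the maximum defining $w_\lambda$ does not change if $\lambda\rho^p$ is truncated at $2\max|\varphi|$, because $\rho(\xi,\cdot)$ has a zero. The truncated function is $C\lambda^{1/p}$-Lipschitz in $\xi$, which gives (7).

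Next we show that
$$\Big\{u\in K:\int_\Omega r_j(y,u)<\varepsilon^p\ \ \forall j\Big\}\subseteq\mathfrak D^\varepsilon(x)\subseteq\Big\{u\in K:\int_\Omega r_j(y,u)\le\varepsilon^p\ \ \forall j\Big\}.\tag{9}$$
In Case I, Borel selections give $\max_{v\in S(x,u)}h(x,u,v)=\int r_1$ and $\operatorname{dist}(u,S(x,u))=\int r_2$, and (9) follows.

In Case II the first inclusion is Hölder's inequality. For the second, let $u\in\mathcal S^\varepsilon(x)$ and $0<a<1$, and write $\rho$ for $\rho(y,u)$. Choose $v\in K$ such that $v\ne u$ and $B(y,u)\cdot(u-v)\ge a\rho|u-v|$ wherever $\rho>0$. For $t>0$ let $v_t(s)$ be the point of the segment $[u(s),v(s)]$ at distance $\min\{|u-v|,t\rho^{p-1}\}$ from $u(s)$. Then
$$a\int_\Omega\rho\,|u-v_t|\le h(x,u,v_t)\le\varepsilon\|u-v_t\|_q .$$
Dividing by $t$ and letting $t\to0$ gives $a\int\rho^p\le\varepsilon(\int\rho^p)^{1/q}$. Letting $a\to1$ proves (9).

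Finally, consider the bounded set
$$\mathcal C=\Big\{\Big(\int_\Omega z\cdot\varphi(y,u),\ \int_\Omega r(y,u)\Big):\ u\in K\Big\}.$$
It is convex by Lyapunov's theorem, because two elements of $K$ can be glued along any measurable set. A selection of $\mathcal Q_0(y)$ gives a point of $\mathcal C$ with zero residual, which is a Slater point.

Therefore $f(x,\cdot)$ has the same supremum on the two outer sets in (9). By the Lagrange multiplier theorem on $\mathcal C$, this supremum equals
$$\min_{\lambda\ge0}\Big\{|\lambda|\varepsilon^p+\int_\Omega|\nabla y|^2+\sup_{u\in K}\int_\Omega z\cdot\varphi(y,u)-\lambda\cdot r(y,u)\Big\}.$$
Maximizing pointwise with a Borel selection gives (8). $\square$

**Remark 3.1** The inclusions (9) also hold for the non-strict maps $\mathcal Q^\varepsilon$ (Case I) and $\mathcal T^\varepsilon$ (Case II) of [13]. These maps therefore give the same functions $F_\varepsilon$, and all our results apply to them.

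**Proposition 3.2** *The following hold:*

*i) $\omega=0$, problem $(MS)$ has no solution, and its relaxed solutions are exactly the points $(0,z)\in H$;*

*ii) $F_\varepsilon$ has a minimizer for every $\varepsilon>0$, $\lim_{\varepsilon\to0}\sigma_\varepsilon=\omega$, and $\mathfrak D$-viscosity solutions exist.*

**Proof**
*i)* By $A_2$ and Borel selection, $u\in\mathcal Q(x)$ if and only if $u\in\mathcal Q_0(y)$ almost everywhere. Hence
$$F(y,z)=\int_\Omega|\nabla y|^2+w_\infty(y,z)\ge c\int_\Omega|y|+\operatorname{dist}(z,\mathcal E).\tag{10}$$

Let $z$ be pure and let $a>0$. Take compact sets $C_i\subseteq\{z=e_i\}$ of total measure greater than $1-a$. Take smooth functions $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ on $C_i$. By $A_3$ there are $\xi_i^j\to0$ with $w_\infty(\xi_i^j,e_i)\to0$. The fields $y^j=\sum_i\chi_i\xi_i^j$ tend to $0$ in $W^{1,2}$, and $\limsup_jF(y^j,z)\le Ca$.

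Every allocation is a weak\* limit of pure allocations with the same integral: replace it, on each cell of a fine grid, by a pure one with the same mean. A diagonal argument now shows that $\omega=0$ and that each $(0,z)\in H$ is a relaxed solution. By (10) there are no others.

If $F(y,z)=0$, then $y=0$, $z$ is pure, and $w_\infty(0,e_1)=w_\infty(0,e_2)=0$. By convexity $w_\infty(0,(e_1+e_2)/2)\le0$, which contradicts $A_3$.

*ii)* By (8) it suffices to minimize $|\lambda|\varepsilon^p+J_\lambda(x)$ jointly in $(\lambda,x)$. Since $w_\lambda\ge0$, a minimizing sequence is bounded. Along a subsequence, $\lambda_n$ converges, $y_n$ converges weakly in $W^{1,2}$ and strongly in $L^2$, and $z_n$ converges weakly\*. The function $w_\lambda(\xi,\zeta)$ is locally Lipschitz in $(\lambda,\xi)$, uniformly in $\zeta$, and convex in $\zeta$. So the limit is a minimizer.

As $T\to+\infty$, the functions $w_{T\lambda^0}$ decrease to $w_\infty$, by compactness of $U$ and lower semicontinuity of $\lambda^0\cdot r$. By (8),
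$$F(x)\le F_\varepsilon(x)\le T|\lambda^0|\varepsilon^p+J_{T\lambda^0}(x).$$
Letting $\varepsilon\to0$ and then $T\to+\infty$ gives $F_\varepsilon(x)\to F(x)$ for every $x$. Hence $\sigma_\varepsilon\to\omega$. The minimizers are bounded as $\varepsilon\to0$, so they have $\tau$-convergent subsequences. $\square$

Relaxation thus gives no information on the allocation. To go further we need the order of $\sigma_\varepsilon$, which depends on the following finite dimensional property.

**Definition 3.1** *The local problem is calm if there is a constant $C$ such that, for every small $t>0$, some multiplier $\lambda\ge0$ with $|\lambda|\le Ct^{-p}$ and some $\xi_1,\dots,\xi_k\in\Xi$ satisfy*
$$\varphi_i(\xi_i,u)\le Ct+\lambda\cdot r(\xi_i,u)\qquad\forall\,u\in U,\ \ i=1,\dots,k .$$

**Remark 3.2** Calmness follows from two conditions:

- the error bound $\operatorname{dist}((\xi,u),\operatorname{gph}\mathcal Q_0)^p\le C\lambda^0\cdot r(\xi,u)$ holds;
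- for small $t$ there are points $\xi_i\in\Xi$ such that $w_\infty(\xi,e_i)\le Ct$ whenever $\xi\in\Xi$ and $|\xi-\xi_i|\le t$.

Indeed, if $(\xi_i,u)$ is within distance $t$ of the graph, then $\varphi_i(\xi_i,u)\le Ct$. Otherwise $t^{-p}\lambda^0\cdot r(\xi_i,u)\ge c$. So a fixed large multiple of $t^{-p}\lambda^0$ is a suitable multiplier.

**Theorem 3.1** *Under $A_1$–$A_3$, in Cases I and II,*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-\kappa}(\sigma_\varepsilon-\omega)>0 .$$
*Moreover, $\sigma_\varepsilon-\omega=O(\varepsilon^\kappa)$ if and only if the local problem is calm.*

**Proof**
Let $x=(y,z)$ minimize $F_\varepsilon$ and let $\lambda$ attain the minimum in (8). Then
$$|\lambda|\le\sigma_\varepsilon\varepsilon^{-p},\qquad\int_\Omega w_\lambda(y,z)\le\sigma_\varepsilon.\tag{11}$$
Let $\Omega_i$ be the set where $e_i$ is a vertex nearest to $z$. By $A_3$ we have $|\Omega_i|\ge\int z_i-C\sigma_\varepsilon\ge c$ for small $\varepsilon$.

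So there is $s\in\Omega_i$ with $w_\lambda(y(s),z(s))\le C\sigma_\varepsilon$. By $A_3$, $|y(s)|+|z(s)-e_i|\le C\sigma_\varepsilon$. Putting $\xi_i=y(s)$ and using (7), we get
$$|\xi_i|\le C\sigma_\varepsilon,\qquad w_\lambda(\xi_i,e_i)\le C\sigma_\varepsilon\qquad(i=1,\dots,k).\tag{12}$$
By $A_3$, convexity in $\zeta$, (7), (11) and (12),
$$c\le w_\lambda\Big(0,\frac{e_1+e_2}2\Big)\le\max_iw_\lambda(0,e_i)\le C\sigma_\varepsilon\big(1+\sigma_\varepsilon^{1/p}/\varepsilon\big).$$
Since $\sigma_\varepsilon\to0$, this gives $\sigma_\varepsilon\ge c\,\varepsilon^\kappa$ for small $\varepsilon$.

Put $t=\varepsilon^\kappa$, so that $\varepsilon^p=t^{p+1}$. If $\sigma_\varepsilon\le Ct$, then (11) and (12) show that the local problem is calm.

Conversely, assume calmness. Let $\varepsilon_n\to0$, let $t_n=\varepsilon_n^\kappa$, and take $\lambda_n$ from Definition 3.1. By Proposition 3.1 the sequence $(w_{\lambda_n},t_n)_n$ is admissible. By (8) and Proposition 2.3 *iii)*, along a subsequence,
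$$\sigma_{\varepsilon_n}\le Ct_n+\inf_HJ_{\lambda_n}=O(t_n).$$
Since the sequence $(\varepsilon_n)_n$ is arbitrary, $\sigma_\varepsilon=O(\varepsilon^\kappa)$. $\square$

## 4 Viscosity solutions and minimal partitions

We can now prove the selection principle.

**Theorem 4.1** *Assume $A_1$–$A_3$ and calmness, in Case I or II. Let $\widetilde x$ be a $\mathfrak D$-viscosity solution, obtained as the $\tau$-limit of minimizers $x_n$ of $F_{\varepsilon_n}$, and let $\lambda_n$ attain the minimum in (8) at $x_n$. Then:*

*i) $x_n\to\widetilde x$ strongly in $W^{1,2}\times L^1$;*

*ii) the sequence $(w_{\lambda_n},\varepsilon_n^\kappa)_n$ is admissible and, for each of its phase diagrams, $\widetilde x=(0,z_P)$, where $P$ minimizes the functional $V$ in (6) among all feasible partitions.*

*In particular, the allocation of every viscosity solution is pure and has bounded variation.*

**Proof**
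Put $t_n=\varepsilon_n^\kappa$. By Theorem 3.1, $\sigma_{\varepsilon_n}\le Ct_n$. Condition (1) follows from $A_3$, condition (2) from (7) and (11), and condition (3) from (12). So the sequence is admissible.

By (8), for every $x\in H$,
$$|\lambda_n|\varepsilon_n^p+J_{\lambda_n}(x)\ge F_{\varepsilon_n}(x)\ge F_{\varepsilon_n}(x_n)=|\lambda_n|\varepsilon_n^p+J_{\lambda_n}(x_n).$$
Thus $x_n$ minimizes $J_{\lambda_n}$ on $H$.

Fix a subsequence that defines a phase diagram. By Proposition 2.3 *iii)*, $J_{\lambda_n}(x_n)/t_n$ converges to the minimum of $V$ over the feasible partitions. By Proposition 2.3 *i)*, a further subsequence of $(x_n)_n$ converges strongly to a point $(0,z_P)$, where $P$ is feasible and attains this minimum. That point must be $\widetilde x$, which proves *ii)*. The argument applies to every subsequence, which proves *i)*. $\square$

The phase diagram in Theorem 4.1 is defined along a subsequence. It can be replaced by explicit data when multiplying the incentive by a positive number only rescales the local problem. Let $\Xi$ be the closed unit ball, and consider the following conditions.

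$B_1)$ $h_0$ is positively homogeneous of degree one in $\xi$, and $S_0$ does not depend on $\xi$. The set $U_0=\{u:u\in S_0(u)\}$ satisfies $\operatorname{dist}(u,U_0)\le C\operatorname{dist}(u,S_0(u))$ on $U$.

$B_2)$ $\varphi_i(\xi,u)=a_i(\xi)+l_i(u)$, where $a_i$ is positively homogeneous of degree one, $a_i(\xi)\ge c|\xi|$, and the $l_i$ are nonnegative with pairwise disjoint zero sets.

Extend $\rho(\cdot,u)$ and $a_i$ to $\mathbb R^N$ by homogeneity, and note that $\rho\ge0$ on $\mathbb R^N\times U_0$.

$B_3)$ Each set $Z_i^*=\{\eta\in\mathbb R^N:\ l_i(u)\le\rho(\eta,u)^p\ \ \forall\,u\in U_0\}$ is nonempty.

These conditions imply $A_3$. The inequality follows from Remark 2.1, and $w_\infty(t\eta,e_i)=ta_i(\eta)$ for $\eta\in Z_i^*$ and small $t>0$. Define
$$w^*(\eta,\zeta)=\max_{u\in U_0}\{\zeta\cdot l(u)-\rho(\eta,u)^p\},\qquad W^*(\eta)=\min_{\zeta\in\Delta}w^*(\eta,\zeta).$$
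By $A_2$ and Remark 2.1, $w^*\ge c\operatorname{dist}(\zeta,\mathcal E)$. Since $w^*$ is also convex in $\zeta$, the zero set of $W^*$ is the disjoint union of the closed semialgebraic sets $Z_i^*$.

Let $Z^\alpha$, $\alpha\in\mathcal A^*$, be the finitely many connected components of this zero set, with $Z^\alpha\subseteq Z^*_{i(\alpha)}$. Set
$$b^*_\alpha=\min_{Z^\alpha}a_{i(\alpha)},\qquad\theta^*_{\alpha\beta}=\inf\Big\{\int2\sqrt{W^*(\gamma)}\,|\gamma'|:\ \gamma\text{ a Lipschitz curve from }Z^\alpha\text{ to }Z^\beta\Big\}.$$
Let $V^*$ be the functional (6) built on these data.

**Theorem 4.2** *Assume $A_1$, $A_2$ and $B_1$–$B_3$, in Case I or II. Then $V^*$ has a minimum $v>0$ over the feasible partitions, and*
$$\lim_{\varepsilon\to0}\frac{\sigma_\varepsilon-\omega}{\varepsilon^{\kappa}}=(p+1)\Big(\frac vp\Big)^{\kappa}.$$
*Every $\mathfrak D$-viscosity solution has the form $(0,z_P)$, with $P$ feasible and $V^*(P)=v$.*

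**Proof**
For $\delta\in\,]0,+\infty]$ put
$$w^\delta(\xi,\zeta)=\zeta\cdot a(\xi)+w^*(\xi/\delta,\zeta),\qquad J^\delta(y,z)=\int_\Omega|\nabla y|^2+w^\delta(y,z).$$

*Step 1: the phase diagrams.* Let $\delta_n\to0$. The sequence $(w^{\delta_n},\delta_n)_n$ is admissible: (1) follows from $B_2$, (2) is proved like (7), and (3) follows from $B_3$. Take one of its phase diagrams, with the notation of Section 2. We have
$$W^*(\eta)\le W_n(\delta_n\eta)\le W^*(\eta)+C\delta_n|\eta| .$$
Hence, if $\eta_n\to\eta$ and $\eta_n'\to\eta'$, then $D_n(\delta_n\eta_n,\delta_n\eta_n')/\delta_n$ tends to the infimum of $\int2\sqrt{W^*(\gamma)}|\gamma'|$ over the curves from $\eta$ to $\eta'$. For $\eta\in Z^\alpha$ and $\eta'\in Z^\beta$ this infimum is $\theta^*_{\alpha\beta}$, because each component is connected by rectifiable curves.

Let $\alpha\in\mathcal A$. Along a subsequence, the bounded sequence $\xi_n^\alpha/\delta_n$ converges to a point $\eta$. The minimizers of $w^{\delta_n}(\xi_n^\alpha,\cdot)$ tend to $e_{i(\alpha)}$, and both terms of $w^{\delta_n}$ are nonnegative. Therefore $\eta\in Z^*_{i(\alpha)}$ and $a_{i(\alpha)}(\eta)\le b_\alpha$. We send $\alpha$ to the component that contains $\eta$.

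Conversely, let $\alpha\in\mathcal A^*$ and let $\eta\in Z^\alpha$ attain $b^*_\alpha$. Then $w^{\delta_n}(\delta_n\eta,e_{i(\alpha)})=\delta_nb_\alpha^*$. Along a subsequence, $\delta_n\eta$ therefore lies in a component of $Z_n$ with fixed index, type $i(\alpha)$ and price at most $b_\alpha^*$. We send $\alpha$ to the representative of that index.

These two maps between $\mathcal A$ and $\mathcal A^*$ preserve types and do not increase prices. By (4) and the convergence of $D_n/\delta_n$, they also preserve tensions. So relabelling a partition in either direction keeps $z_P$ and does not increase the energy. Thus $V$ and $V^*$ have the same minimum $v$ over the feasible partitions. Since $(\delta_n)_n$ was arbitrary, Proposition 2.3 *iii)* gives
$$\lim_{\delta\to0}\ \inf_HJ^\delta/\delta=v.\tag{13}$$

If $0\in Z_i^*$, then $l_i$ vanishes on all of $U_0$. This contradicts $B_2$, since by $A_2$ and $B_3$ each $l_j$ has a zero in $U_0$. So all the $b^*_\alpha$ are positive, and $v>0$.

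*Step 2: upper bound.* For $v'>0$ an elementary computation gives
$$\min_{\delta>0}\{(\varepsilon/\delta)^p+\delta v'\}=(p+1)(\varepsilon v'/p)^\kappa .\tag{14}$$
Let $\varepsilon_n\to0$ and $\delta_n=(p\varepsilon_n^p/v)^{1/(p+1)}$, which is the minimizer in (14) for $v'=v$. By Step 1 and Proposition 2.3 *ii)*, along a subsequence there are $x_n=(y_n,z_n)\in H$ with
$$\|y_n\|_\infty\le C\delta_n^{5/8},\qquad J^{\delta_n}(x_n)\le(v+o(1))\delta_n .$$

In Case II take $\lambda_n=\delta_n^{-p}$, so that $w_{\lambda_n}=w^{\delta_n}$.

In Case I take $\lambda_n=(\delta_n^{-1},\delta_n^{-1/2})$. By homogeneity, $\rho(\xi,\cdot)$ is $C|\xi|$-Lipschitz. For $|\xi|\le C\delta_n^{5/8}$, the function $\zeta\cdot l-\rho(\xi,\cdot)/\delta_n$ is therefore $C\delta_n^{-3/8}$-Lipschitz. By the error bound in $B_1$, for large $n$ the expression maximized in $w_{\lambda_n}(\xi,\zeta)$ does not decrease when $u$ is replaced by a nearest point of $U_0$. So $w_{\lambda_n}=w^{\delta_n}$ at these $\xi$. The second multiplier adds $\varepsilon_n\delta_n^{-1/2}=o(\delta_n)$ in (8).

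In both cases (8) gives $\sigma_{\varepsilon_n}\le(\varepsilon_n/\delta_n)^p+(v+o(1))\delta_n$. Since $(\varepsilon_n)_n$ was arbitrary,
$$\limsup_{\varepsilon\to0}\varepsilon^{-\kappa}\sigma_\varepsilon\le(p+1)(v/p)^\kappa.\tag{15}$$

*Step 3: lower bound and selection.* Let $\varepsilon_n\to0$, let $x_n$ minimize $F_{\varepsilon_n}$, and let $\lambda_n$ attain the minimum in (8). Put $\delta_n=(\lambda_n)_1^{-1/p}\in\,]0,+\infty]$. Restricting the maximum in $w_{\lambda_n}$ to $U_0$ gives $w_{\lambda_n}\ge w^{\delta_n}$. Hence
$$\sigma_{\varepsilon_n}\ge(\varepsilon_n/\delta_n)^p+J^{\delta_n}(x_n).$$
The function $\delta\mapsto\inf_HJ^\delta$ is nondecreasing, and it is positive by (13). Since $\sigma_{\varepsilon_n}\to0$, it follows that $\delta_n\to0$.

Put $v_n=J^{\delta_n}(x_n)/\delta_n$. Then $\liminf_nv_n\ge v$ by (13), and $\sigma_{\varepsilon_n}\ge(p+1)(\varepsilon_nv_n/p)^\kappa$ by (14). Together with (15), this proves the asymptotic formula and shows that $v_n\to v$.

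Finally, suppose that $x_n$ $\tau$-converges to $\widetilde x$. Proposition 2.3 *i)* and the relabelling of Step 1 give $\widetilde x=(0,z_P)$, with $P$ feasible and $V^*(P)\le v$. $\square$

**Example 4.1** We distribute over $\Omega$ the lower level problem of [13, Example 4.2]. Let $\Xi=[-1,1]$, $S_0\equiv U=[0,1]$, $h_0(\xi,u,v)=\xi(u-v)$, $k=2$ and
$$\varphi_1=\beta_1|\xi|+u,\qquad\varphi_2=\beta_2|\xi|+1-u,\qquad\beta_1,\beta_2>0 .$$
In both Cases I and II, $w^*(\eta,\zeta)=\max\{\zeta_2,\zeta_1-\eta^p\}$ for $\eta\ge0$, and symmetrically for $\eta\le0$. Hence
$$W^*(\eta)=\tfrac12(1-|\eta|^p)^+,\qquad Z_1^*=[1,+\infty[,\qquad Z^*_2=\,]-\infty,-1],$$
and
$$V^*(P)=\beta_1|P_1|+\beta_2|P_2|+\theta_p\operatorname{Per}(P_1;\Omega),\qquad\theta_p=2\sqrt2\int_0^1\sqrt{1-\eta^p}\,d\eta .$$
If $M$ is a single point, every viscosity solution therefore solves the relative isoperimetric problem in $\Omega$.

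Now let $\Omega$ be the unit square, $q=2$, and
$$m_0=\frac1{4\pi},\qquad M=\{(\tfrac12,\tfrac12),(m_0,1-m_0)\},\qquad(\beta_2-\beta_1)(\tfrac12-m_0)=1 .$$
The isoperimetric sets of area $1/2$ in the square are the four half squares bounded by a midline, with relative perimeter $1$. Those of area $m_0$ are the quarter discs centred at a corner, with relative perimeter $1/2$. So the energy of a half square minus that of a quarter disc is $\theta_p/2-1$. We have
$$\theta_1=\frac{4\sqrt2}3<2<\frac\pi{\sqrt2}=\theta_2 .$$
Thus $P_1$ is a half square for every $\mathfrak S$-viscosity solution and a quarter disc for every $\mathcal S$-viscosity solution. The two regularizations of the same problem share no viscosity solution. Their values converge at the rates $\varepsilon^{1/2}$ and $\varepsilon^{2/3}$ respectively.

**Example 4.2** Two players share one unit of a resource at each point of $\Omega$. Let $\Xi$ be the unit disc and
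$$U=[0,1]^2,\qquad S_0(u)=[0,1-u_2]\times[0,1-u_1],\qquad h_0(\xi,u,v)=\xi\cdot(u-v).$$
This is a generalized Nash equilibrium problem, in Case I. We have $U_0=\{u\in U:u_1+u_2\le1\}$ and $\operatorname{dist}(u,S_0(u))=\sqrt2\,(u_1+u_2-1)^+$, so $B_1$ holds. Take $k=3$, $a_i(\xi)=|\xi|$ and
$$l_1=u_1+u_2,\qquad l_2=1-u_1+u_2,\qquad l_3=1+u_1-u_2 .$$
The function $\rho(\eta,\cdot)$ equals $l_1$, $l_2$, $l_3$ for $\eta=(1,1)$, $(-1,2)$, $(2,-1)$ respectively. So $B_3$ holds and Theorem 4.2 applies. Responses oscillating between $0$ and $1$ show that $S$ is not weak-to-norm lower semicontinuous, so this problem is outside the hypotheses of [13].

**Example 4.3** The leader may also act through the constraints. Keep $\Xi$, $U$ and $\varphi$ from Example 4.1. Let $h_0=0$, and let $S_0(\xi,u)$ consist of the projection of $u-\xi$ onto $[0,1]$. For $0<t\le1$ we have $r_2(t,u)=\min\{u,t\}$, so
$$\varphi_1(t,u)\le\beta_1t+r_2(t,u)/t .$$
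The symmetric inequality holds for $\varphi_2$ at $-t$. Thus $A_1$–$A_3$ hold and the local problem is calm. Theorem 4.1 applies, although $B_1$ fails.

## 5 Conclusions

For the distributed MinSup problems studied here, relaxation leaves the allocation undetermined, while the viscosity solutions of Lignola and Morgan obey a selection principle. In the calm case they are minimal partitions. The reason is that the incentive must cross a region of ambiguous responses in order to pass from one option to another. The followers' tolerance makes that crossing costly, in proportion to the area of the interface. The resulting surface tension depends on the regularization, and so can the selected decision.

Two questions remain open. We have not shown that the selecting functional is independent of the subsequence beyond the homogeneous setting of Theorem 4.2. When calmness fails, Theorem 3.1 shows that the error is not $O(\varepsilon^\kappa)$, but we have not identified what is selected.
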